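# Approximation and Coefficient Bounds for Mixtures of Experts: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Zeevi, Meir and Maiorov that $n$ normalized ridge functions approximate the Sobolev class $W_p^r(L)$ over $[-1,1]^d$ to within $cLn^{-r/d}$, for $1\le p\le\infty$. Apart from Jackson's theorem, the argument needs only Taylor's formula, Cramer's rule and an elementary bound on the coefficients of a polynomial. The linear parameters obtained are at most $L\exp(Kn^{1/d}\log n)$, and the order of this exponent is shown to be optimal. For $d\ge2$ this improves the original bound $2Le^{3dn(1+o(1))}$. For $d=1$ the original coefficient bound is shown to be false, and the new one replaces it.

**Keywords**

Mixture of Experts, Normalized Ridge Functions, Approximation Error, Coefficient Bounds.

## I. Introduction

A mixture of experts [5] forms a weighted average of several simple predictors, with weights that depend on the input. When the predictors are constants, and the weights come from a positive function $\sigma$, its output is

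$$q(\mathbf x)=\frac{\sum_{k=1}^n c_k\,\sigma(\mathbf a_k^T\mathbf x+b_k)}{\sum_{k=1}^n \sigma(\mathbf a_k^T\mathbf x+b_k)} . \tag{1}$$

Softmax gating corresponds to $\sigma(t)=e^t$.

The main theorem of Zeevi, Meir and Maiorov [12, Theorem 1, restated there as Theorem 3] has three parts. Every $f\in W_p^r(L)$ lies within $O(n^{-r/d})$ of a function (1). The gates $(\mathbf a_k,b_k)$ can be kept in a prescribed small box. Finally, the coefficients can be chosen with

$$\max_k|c_k|\le 2Le^{3dn(1+o(1))}. \tag{2}$$

The proof in [12] builds on Mhaskar's finite difference construction for ordinary networks [8]. It introduces an integral average $\varphi$ of ridge functions, estimates the Sobolev norm of $f\varphi$, and approximates $f\varphi$ by Chebyshev polynomials. These are in turn approximated by finite differences of $\sigma$, while $\varphi$ is matched to the denominator by a Riemann sum. Two propositions and four lemmas are involved.

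We know of no other proof of the full statement, although related rates have been obtained in several ways. For unnormalized networks, Pinkus [9] derives Mhaskar's rate from ridge polynomials and a limiting argument, without coefficient bounds. Li, Mao and Xu [6] replace finite differences by interpolation in the parameters. They work in the $L_2$ scale, and their general theorem assumes a geometric lower bound on the Taylor coefficients, which excludes $e^t$. For mixtures, Mendes and Jiang [7] let the gates approximate the cells of a partition, and use polynomial experts to exploit higher smoothness.

The present proof rests on two observations.

- If all gates lie within a small multiple of $n^{-r/d}$ of one point $(\mathbf 0,b)$, the denominator in (1) is constant to the required accuracy. The normalization is then handled by the mean value theorem.
- If $\sigma$ is replaced by a Taylor polynomial, all ridge functions lie in one finite dimensional space. A basis of maximal determinant represents each of them with coefficients at most one. Comparing powers of the parameters in this representation yields every monomial exactly, with common gates and with a bound on the coefficients.

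No auxiliary function, product estimate, finite difference or Riemann sum is needed. The resulting coefficient bound is stronger than (2) whenever $d\ge2$. When $d=1$ we prove the rate and the bounds on the gates, but not (2), which we show to be incompatible with them.

Several ingredients are borrowed. Passing through polynomials, and recovering monomials from the dependence of $\sigma(\mathbf a^T\mathbf x+b)$ on its parameters, is the plan of [8] and [12]. Counting units by the dimension of a polynomial space appears in Chong [3], and our basic identity is a form of the parameter interpolation used in [6]. Maximizing a determinant is the classical proof of Auerbach's lemma [11], and is used for reduced bases in [2]. The lower bound compares a network having bounded coefficients with a polynomial, as Attali [1] does for unnormalized networks.

Section II fixes the setting, Section III states the results, and Section IV discusses them. The proofs are in the Appendix.

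## II. Definitions, Notation and Problem Statement

Let $d,r\ge1$ be integers, let $1\le p\le\infty$, and let $I=[-1,1]$. We write $\|\cdot\|_p$ for the norm of $L_p(I^d)$ with Lebesgue measure, so that $\|\cdot\|_1\le2^d\|\cdot\|_p$ and $\|\cdot\|_p\le2^d\|\cdot\|_\infty$. The polynomials in $d$ variables of total degree at most $m$ form the space $\mathcal P_m$. The target class is

$$W_p^r(L)=\Big\{f:\ \sum_{|\alpha|\le r}\|D^\alpha f\|_p\le L\Big\}.$$

*Assumption 1:* There is an interval $J=[b-\delta,b+\delta]$, $\delta>0$, for which the following hold.

1. On each bounded set, $\sigma$ is bounded below by a positive constant.
2. $\sigma\in C^\infty(J)$, and $\sigma^{(k)}(b)\ne0$ for every $k\ge0$.
3. There are $\underline c,\bar c>0$ with $\underline c\,e^{-k}\le\max_J|\sigma^{(k)}|\le\bar c\,e^k$ for every $k\ge1$.

This is Assumption 2 of [12], except that differentiability outside $J$ is not required. Dependence of a constant on $\sigma$ will include dependence on $b$ and $\delta$.

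*Definition 1:* The gates in (1) are *admissible* if they obey the bounds of [12], namely

$$\|\mathbf a_k\|_\infty\le\frac{\delta}{2d},\qquad |b_k-b|\le\frac\delta2,\qquad k=1,\dots,n .$$

For $B>0$, let $\mathcal Q_n(B)$ consist of the functions (1) with admissible gates and $\max_k|c_k|\le LB$. The problem is to estimate

$$E_n(B)=\sup_{f\in W_p^r(L)}\ \inf_{q\in\mathcal Q_n(B)}\|f-q\|_p .$$

## III. Main Results

### A. Degree of Approximation

*Theorem 1:* Under Assumption 1 there are constants $c=c(r,d,p)$ and $K=K(r,d,p,\sigma)$ with the following property. For every $n\ge1$ one can fix $n$ admissible gates so that each $f\in W_p^r(L)$ has an approximant (1), with these gates, satisfying

$$\|f-q\|_p\le\frac{cL}{n^{r/d}},\qquad \max_k|c_k|\le L\exp\big(Kn^{1/d}\log n\big). \tag{3}$$

*Proof:* See Appendix I.

*Remark 1:* For $d\ge2$ the exponent in (3) is $o(n)$. Hence (2) holds, and Theorem 1 contains all of [12, Theorem 1]. The explicit bound $2Ln^4\exp(3n+dn^{1/d})$ of [12, Theorem 3] also follows for $n$ beyond some $n_0$. For smaller $n$, take $q=0$ and replace $c$ by $\max(c,n_0^{r/d})$. The constant then depends on $\sigma$, as does the one produced by the proof in [12].

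*Remark 2:* The third condition bounds from below the maximum of $|\sigma^{(k)}|$ over $J$. Estimates (53) and (55) of [12] use it as a lower bound at the point $b$. Our proof uses the condition as stated.

*Remark 3:* As observed in [12, Remark 3], the rate alone does not require the third condition, and so holds for the logistic function as well. Our proof covers this case. In the proof of Lemma 2, omit Step 1, take $i=m$, and let the constants depend on $m$. The number $\eta$ in the proof of Theorem 1 then depends on $m$, but the error bound (7) is unchanged.

### B. Necessary Growth of the Coefficients

The next result is not used in proving Theorem 1. It explains why (2) has to be changed in one dimension.

*Theorem 2:* Let Assumption 1 hold.

(a) If $E_n(B_n)=O(n^{-r/d})$, then $\log B_n\ge\kappa\,n^{1/d}\log n$ for some $\kappa>0$ and all large $n$.

(b) If $d=1$ and $\beta>0$, then for all large $n$ the error $E_n(e^{\beta n})$ lies between two positive constant multiples of $L(\log n/n)^r$.

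*Proof:* See Appendix II.

*Remark 4:* For $d=1$, both coefficient bounds stated in [12] are eventually below $Le^{5n}$. By part (b), imposing either of them costs a factor of order $(\log n)^r$ in the error. By part (a), the exponent in (3) has the smallest possible order in every dimension.

## IV. Discussion

For softmax gating one may take $b=0$ and $\delta=2$. When $d\ge2$, the approximants of Theorem 1 then belong to the compact parameter set on which the estimation theory of [12] is built. When $d=1$, they do so once the bound on the intercepts is replaced by (3). The statistical results of [12] have not been reexamined here.

The gates depend on the target class but not on the individual target, so the approximation takes place in a fixed linear space. We make no claim that the construction is numerically useful. Indeed, Theorem 2 shows that very large coefficients are unavoidable as long as the gates stay in the prescribed box.

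# Appendix

## I. Proof of the Approximation Bound

### A. Preliminaries

We use Jackson's theorem for the cube (see [4], [8], [10]), which is also quoted without proof in [12]. It states that there is a constant $c_J=c_J(r,d,p)$ such that, for every $f\in W_p^r(L)$ and $m\ge1$, some $P\in\mathcal P_m$ satisfies

$$\|f-P\|_p\le c_JLm^{-r}. \tag{4}$$

The letter $C$ denotes constants, at least one, which depend only on $d$ and $\sigma$ and may change between occurrences. Put $g(t)=\sigma(b+t)/\sigma(b)$. Then $g(0)=1$ and

$$C^{-k}\le\max_{|t|\le\delta}|g^{(k)}(t)|\le C^k,\qquad k\ge1. \tag{5}$$

Given $0<h\le h_0:=\min\{1,\delta/(2d)\}$ and $\omega=(\mathbf u,v)\in I^d\times I$, set

$$g_\omega(\mathbf x)=g\big(h(\mathbf u^T\mathbf x+v)\big).$$

On $I^d$ the argument of $g$ has modulus at most $(d+1)h\le\delta$. Up to the factor $\sigma(b)$, which cancels in (1), $g_\omega$ is the ridge function with the admissible gate $(h\mathbf u,\,b+hv)$.

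### B. Proof of the Main Theorem

We state two lemmas and deduce the theorem. The first is a standard estimate and serves only to prove the second.

*Lemma 1:* If $P$ is a polynomial of total degree at most $m$ in $s$ variables, then each of its monomial coefficients has modulus at most $4^{(s+1)m}\|P\|_{L_1(I^s)}$.

*Lemma 2:* There is a constant $C_0=C_0(d,\sigma)$ with the following property. If $m\ge1$, $n\ge(2m+1)^d$ and $0<h\le h_0$, then there are $\omega_1,\dots,\omega_n\in I^{d+1}$ such that every $P\in\mathcal P_m$ admits weights $w_k$ with

$$\Big\|P-\sum_{k=1}^nw_kg_{\omega_k}\Big\|_\infty\le C_0h\|P\|_1,\qquad |w_k|\le\Big(\frac{C_0m}{h^2}\Big)^m\|P\|_1 . \tag{6}$$

**Proof of Theorem 1.** If $n<3^d$, take any admissible gates and $q=0$. The error is at most $L\le3^rLn^{-r/d}$.

Otherwise, let $m\ge1$ satisfy $(2m+1)^d\le n$. Put $h=\eta m^{-r}$, where $\eta=\eta(d,\sigma)\in(0,h_0]$ is so small that $C_0\eta\le1$ and $(d+1)\eta\max_{|t|\le\delta}|g'(t)|\le\frac12$. Take $P$ from (4), and note that $\|P\|_1\le c_1L$ with $c_1=2^d(1+c_J)$. With the points and weights of Lemma 2, define

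$$G=\sum_{k=1}^nw_kg_{\omega_k},\qquad D=\frac1n\sum_{k=1}^ng_{\omega_k},\qquad q=\frac GD .$$

Then $q$ has the form (1), with $c_k=nw_k$ and with admissible gates independent of $f$. The mean value theorem gives $|D-1|\le\frac12m^{-r}$, and in particular $D\ge\frac12$. From the identity

$$f-q=\frac{f\,(D-1)+(f-P)+(P-G)}{D},$$

together with (4) and (6), we obtain

$$\|f-q\|_p\le\big(1+2c_J+2^{d+1}c_1\big)Lm^{-r}. \tag{7}$$

The second bound in (6) gives

$$|c_k|\le c_1Ln\,\big(C_0\eta^{-2}m^{2r+1}\big)^m. \tag{8}$$

Finally, choose $m$ as large as possible. Then $m\le n^{1/d}<2m+3\le5m$, and (3) follows from (7) and (8). $\square$

### C. Proof of Lemmas

**Proof of Lemma 1.** The Legendre polynomials

$$\ell_k(t)=2^{-k}\sum_{0\le j\le k/2}(-1)^j\binom kj\binom{2k-2j}{k}t^{k-2j}$$

have coefficients of modulus at most $4^k$. They satisfy $|\ell_k|\le1$ on $I$ and $\int_I\ell_k^2=(k+\frac12)^{-1}$. Expand $P$ in the orthogonal products $\ell_{\nu_1}(x_1)\cdots\ell_{\nu_s}(x_s)$ with $|\nu|\le m$. There are at most $(m+1)^s$ products. Each enters with a factor of modulus at most $(m+1)^s\|P\|_{L_1(I^s)}$, and each has monomial coefficients of modulus at most $4^m$. Since $m+1\le2^m$, the lemma follows. $\square$

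**Proof of Lemma 2.** Let $T(t)=\sum_{j=0}^{2m}\tau_jt^j$ be the Taylor polynomial of $g$ at $0$, and put $T_\omega(\mathbf x)=T(h(\mathbf u^T\mathbf x+v))$.

*Step 1: One Taylor coefficient is not too small.* Choose $i\in\{m,\dots,2m\}$ with $|\tau_i|$ largest. By (5) and Taylor's formula of degree $m$ for $g^{(m)}$,

$$C^{-m}\le\max_{|t|\le\delta}|g^{(m)}(t)|\le m!\sum_{j=m}^{2m}\binom jm|\tau_j|\,\delta^{j-m}+\frac{C^m}{m!}\le C^m\,m!\,|\tau_i|+\frac{C^m}{m!}.$$

For large $m$ the last term is less than half the left side, and therefore

$$1/|\tau_i|\le C^m\,m!. \tag{9}$$

Since $|\tau_i|\ge|\tau_m|>0$, enlarging $C$ gives (9) for the finitely many remaining $m$.

*Step 2: Choice of the gates.* The polynomials $T_\omega$, $\omega\in I^{d+1}$, span a subspace of $\mathcal P_{2m}$ of dimension $N$, where $1\le N\le(2m+1)^d\le n$. In a fixed basis of this subspace, the coordinates of $T_\omega$ are polynomials in $\omega$ of degree at most $2m$. Choose $\omega_1,\dots,\omega_N\in I^{d+1}$ to maximize $|\det(T_{\omega_1},\dots,T_{\omega_N})|$. The maximum exists by compactness, and it is positive because the $T_\omega$ span the subspace. By Cramer's rule,

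$$T_\omega=\sum_{k=1}^N\lambda_k(\omega)\,T_{\omega_k},\qquad \lambda_k(\omega)=\frac{\det(T_{\omega_1},\dots,T_\omega,\dots,T_{\omega_N})}{\det(T_{\omega_1},\dots,T_{\omega_N})}, \tag{10}$$

with $T_\omega$ in the $k$th place. Each $\lambda_k$ is a polynomial of degree at most $2m$, and maximality gives $|\lambda_k|\le1$ on $I^{d+1}$. By Lemma 1, its coefficients have modulus at most $C^m$.

*Step 3: Comparison of coefficients.* Let $|\alpha|\le m$, and view both sides of (10) as polynomials in $\omega=(\mathbf u,v)$. On the left, the coefficient of $\mathbf u^\alpha v^{i-|\alpha|}$ is

$$\tau_i\,h^i\,\frac{i!}{\alpha!\,(i-|\alpha|)!}\ \mathbf x^\alpha .$$

On the right, it is a combination of the $T_{\omega_k}$ with weights of modulus at most $C^m$. The multinomial factor is at least one, and $h^i\ge h^{2m}$. So by (9), $\mathbf x^\alpha$ is a combination of the $T_{\omega_k}$ with weights of modulus at most $C^mm!\,h^{-2m}$. Summing over the at most $(m+1)^d$ monomials of $P$, and using Lemma 1 again, we find

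$$P=\sum_{k=1}^Nw_kT_{\omega_k},\qquad |w_k|\le C^m\,m!\,h^{-2m}\|P\|_1 .$$

As $m!\le m^m$, this gives the second bound in (6).

For the first bound, Taylor's formula and (5) give $\|g_\omega-T_\omega\|_\infty\le C^mh^{2m+1}/(2m)!$. Since $N\le3^{dm}$ and $(2m)!\ge(m!)^2$,

$$\Big\|P-\sum_{k=1}^Nw_kg_{\omega_k}\Big\|_\infty\le\frac{C^m}{m!}\,h\|P\|_1\le e^C\,h\|P\|_1 .$$

It remains to set $\omega_k=0$ and $w_k=0$ for $N<k\le n$. $\square$

## II. Proof of Theorem 2

We first show that, for some $c_2=c_2(r,d)>0$ and all integers $M,n\ge1$,

$$\frac{E_n(B)}{L}\ge\frac{c_2}{M^r}-\frac{B\,C^M}{M!}. \tag{11}$$

The function

$$f(\mathbf x)=\gamma\sin(2\pi Mx_1),\qquad \gamma=\frac{L}{2^d(r+1)(2\pi M)^r},$$

belongs to $W_p^r(L)$. Given $q\in\mathcal Q_n(B)$, form $R$ by replacing $\sigma$, in the numerator only, by its Taylor polynomial of degree $M-1$ at $b$. All arguments of $\sigma$ lie in $J$, so the denominator is at least $n\min_J\sigma>0$. Hence

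$$\|q-R\|_\infty\le LB\,C^M/M! .$$

Fix $x_2,\dots,x_d$. As a function of $x_1$, the numerator of $R$ vanishes identically or has fewer than $M$ zeros. Thus $R$ does not change sign on at least $M$ of the $2M$ periods $(j/M,(j+1)/M)$ of $f$ in $I$. On one half of each such period $fR\le0$, so that half contributes at least $\gamma/(\pi M)$ to $\int|f-R|\,dx_1$. Integrating over the other variables gives

$$\frac{\gamma}{2\pi}\le2^{-d}\|f-R\|_1\le\|f-q\|_p+\|q-R\|_\infty ,$$

which proves (11).

(a) Suppose $E_n(B_n)\le ALn^{-r/d}$ for large $n$. Take $M=\lfloor\varepsilon n^{1/d}\rfloor$, where $\varepsilon^r=c_2/(2A)$. Then (11) yields $B_n\ge An^{-r/d}M!/C^M$. By Stirling's formula,

$$\log B_n\ge\big(\varepsilon/d+o(1)\big)\,n^{1/d}\log n .$$

(b) For the lower bound, take $M=\lceil2\beta n/\log n\rceil$ and $B=e^{\beta n}$ in (11). Since $\log(M!/C^M)=(2\beta+o(1))n$, the subtracted term is exponentially small in $n$. The first term has order $(\log n/n)^r$.

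For the upper bound, recall that (7) and (8) hold for every $m\ge1$ with $2m+1\le n$. For large $n$ take

$$m=\Big\lfloor\frac{\beta n}{(2r+2)\log n}\Big\rfloor .$$

Then (8) gives $|c_k|\le L\exp\big(\tfrac{2r+1}{2r+2}\beta n+o(n)\big)\le Le^{\beta n}$, and (7) bounds the error by a constant multiple of $L(\log n/n)^r$. $\square$

## References

[1] Attali, J.-G. "Analytic Regularity and Approximation Limits of Coefficient-Constrained Shallow Networks", arXiv:2601.04914, 2026.

[2] Binev, P., Cohen, A., Dahmen, W., DeVore, R., Petrova, G. and Wojtaszczyk, P. "Convergence Rates for Greedy Algorithms in Reduced Basis Methods", *SIAM J. Math. Anal.*, vol. 43, 1457-1472, 2011.

[3] Chong, K.F.E. "A Closer Look at the Approximation Capabilities of Neural Networks", arXiv:2002.06505, 2020.

[4] Ditzian, Z. and Totik, V. *Moduli of Smoothness*, Springer, New York, 1987.

[5] Jacobs, R.A., Jordan, M.I., Nowlan, S.J. and Hinton, G.E. "Adaptive Mixtures of Local Experts", *Neural Computation*, vol. 3, 79-87, 1991.

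[6] Li, J., Mao, T. and Xu, J. "Sharp Sobolev Approximation on General Domains by Linearized Shallow Networks with Analytic Activations", arXiv:2608.18520, 2026.

[7] Mendes, E.F. and Jiang, W. "Convergence Rates for Mixture-of-Experts", arXiv:1110.2058, 2011.

[8] Mhaskar, H.N. "Neural Networks for Optimal Approximation of Smooth and Analytic Functions", *Neural Computation*, vol. 8, 164-177, 1996.

[9] Pinkus, A. "Approximation Theory of the MLP Model in Neural Networks", *Acta Numerica*, vol. 8, 143-195, 1999.

[10] Timan, A.F. *Theory of Approximation of Functions of a Real Variable*, Macmillan, New York, 1963.

[11] Wojtaszczyk, P. *Banach Spaces for Analysts*, Cambridge University Press, 1991.

[12] Zeevi, A.J., Meir, R. and Maiorov, V. "Error Bounds for Functional Approximation and Estimation Using Mixtures of Experts", *IEEE Trans. Inf. Theory*, vol. 44, 1010-1025, 1998.
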